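# Policy-Gradient Algorithms Link Unrelated Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that policy-gradient can fail to keep two unrelated games apart, and that the players can gain from this failure. Two players play two linear quadratic games at once. The dynamics are decoupled, the costs add, and each player gives weight $w$ to a different game. Playing an equilibrium of each game is then a Nash equilibrium, which we call unlinked. We prove two facts about almost every game played alongside its role-reversed copy, for all large $w$. First, the unlinked equilibrium is a strict saddle of policy-gradient, however stable its two halves are. Second, there is another Nash equilibrium in memoryless linear policies, at which each player pays within a factor $1+O(w^{-2/3})$ of what it would pay if it could dictate every input. For a pair of scalar regulators we find the exact threshold in $w$ and prove where the players go. Above the threshold, almost every initialization near an unlinked policy converges to one of two explicit Nash equilibria, both strictly better for both players.

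## 1 Introduction

Policy-gradient converges globally for the linear quadratic regulator (LQR) (Fazel et al., 2018). Variants converge in zero-sum linear quadratic (LQ) games (Zhang et al., 2019) and in sufficiently noisy finite-horizon games (Hambly et al., 2023). For general-sum LQ games, Mazumdar et al. (2019) found by numerical search that it can avoid a Nash equilibrium. Thömmes et al. (2026) have since computed the Jacobian of the gradient dynamics, given sufficient conditions for local convergence, and shown that learning can destabilize the plant.

Mazumdar et al. suggest that structure in the dynamical system might restore a guarantee. Their counterexamples also have a particular feature: each player cares mostly about a different coordinate of the state. We keep this feature and impose the strongest structure available, by making the coordinates separate games. *If the same two players learn two unrelated LQ games at once, do they learn an equilibrium of each? If not, what do they learn?*

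**Contributions.** We prove three results.

- Almost every game, paired with its role-reversed copy, has a Nash equilibrium that links the two copies and is asymptotically optimal for both players as their priorities diverge (Theorem 4).
- For almost every such pair, and for any two nontrivial scalar games, policy-gradient avoids the unlinked equilibrium once the priorities differ enough (Theorem 5 and Corollary 6).
- For a family built from two scalar LQR problems, we prove that policy-gradient leaves the unlinked equilibrium and converges to a Pareto-superior one, for every weight above an exact threshold (Theorem 7).

That contact in several games can support cooperation is an idea of Bernheim and Whinston (1990); Maggi (2016) surveys the related work on issue linkage. Those arguments use history-dependent punishments. Cooperation has also been obtained from evolution or gradient learning over strategies with memory (Donahue et al., 2020; Wolfe and Plotkin, 2026), and from nonlinear Markov strategies in scalar differential games (Tsutsui and Mino, 1990; Dockner and Long, 1993). Our policies are linear and memoryless.

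Hosseinirad et al. (2023) show that finite-horizon LQ games with decoupled dynamics can be potential games when each player sees only its own state. Our players see the whole state.

**Organization.** Section 2 defines the joint game. Section 3 constructs the efficient equilibrium, and Section 4 gives conditions for avoidance. Section 5 solves the scalar family, and Section 6 concludes.

## 2 Preliminaries

A two-player LQ game $\mathcal G$ has state $z\in\mathbb R^m$, inputs $u_i=-K_iz\in\mathbb R^{d_i}$, and
$$z(t+1)=Az(t)+B_1u_1(t)+B_2u_2(t),\qquad f_i=\mathbb E\sum_{t\ge0}\big(z^TQ_iz+u_i^TR_iu_i\big).$$
We allow $d_i=0$, in which case player $i$ bears a cost but has no input.

**Assumption 1.** The matrices $Q_i$, $R_i$ and $\Sigma_0=\mathbb E[z(0)z(0)^T]$ are positive definite.

The costs are finite exactly when $\bar A=A-B_1K_1-B_2K_2$ is stable, meaning that its spectral radius is below one. In that case define
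$$P_i=\bar A^TP_i\bar A+Q_i+K_i^TR_iK_i,\qquad \Sigma_K=\bar A\Sigma_K\bar A^T+\Sigma_0,\qquad E_i=R_iK_i-B_i^TP_i\bar A .$$
Player $i$'s gradient is $D_if_i=2E_i\Sigma_K$, and $\omega=(D_1f_1,D_2f_2)$ is a rational function of $K$. A stabilizing $K$ is a Nash equilibrium if and only if $E_1=E_2=0$ (Mazumdar et al., 2019, Section 3).

Policy-gradient is the iteration $K\mapsto K-\Gamma\omega(K)$, where $\Gamma$ is a positive diagonal matrix of step sizes. An equilibrium is a *strict saddle* if $\Gamma D\omega$ has an eigenvalue with negative real part there, and a *sink* if all its eigenvalues have positive real part. With small steps, almost every initialization avoids a strict saddle (Lemma 9).

**Definition 1.** Let $\mathcal G,\mathcal G'$ be games with uncorrelated initial states, $\mathbb E[z(0)z'(0)^T]=0$. For $w>0$, the *joint game* $\mathcal G\oplus_w\mathcal G'$ has state $(z,z')$, the two decoupled dynamics, and costs
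$$wf_1+f_1'\ \text{ for player 1},\qquad f_2+wf_2'\ \text{ for player 2}.$$
A policy is *unlinked* if the inputs to each game depend only on that game's state. The *mirror* $\mathcal G^\circ$ is $\mathcal G$ with the players exchanged.

The joint game is again an LQ game. If $K^*,K'^*$ are Nash equilibria of its parts, then $K^*\oplus K'^*$ is a Nash equilibrium for every $w$. When $\mathcal G'=\mathcal G^\circ$, we always take $K'^*$ to be the mirror of $K^*$.

We need the Jacobian at an equilibrium. With $j\ne i$, the derivative of $D_if_i$ in the direction $(\Delta_1,\Delta_2)$ is
$$2\Big[(R_i+B_i^TP_iB_i)\Delta_i+\sum_{t\ge0}(\bar A^tB_i)^TP_iB_j\Delta_j\bar A^t+\sum_{t\ge0}(\Delta_j\bar A^tB_i)^TB_j^TP_i\bar A^{t+2}\Big]\Sigma_K. \tag{1}$$
This is a series form of Corollary 1 of Thömmes et al. (2026). To check it, note that $E_i=0$ makes the derivative of $P_i$ equal to
$$-\sum_{t\ge0}(\bar A^t)^T\big(\Delta_j^TB_j^TP_i\bar A+\bar A^TP_iB_j\Delta_j\big)\bar A^t,$$
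and substitute this into the derivative of $E_i$.

Throughout, $\mathrm i=\sqrt{-1}$ and $\dagger$ is the conjugate transpose.

## 3 Analyzing the Equilibria of the Joint Game

In this section $d=d_2\geq1$, the matrix $B_2$ has full column rank, and $(A,B)$ is stabilizable, where $B=[B_1\ B_2]$.

Our benchmark is the problem in which player 1 dictates both inputs of $\mathcal G$. It is an LQR problem with input weight $\hat R=\operatorname{diag}(R_1,0)$. Its Riccati recursion, started at $Q_1$, is well defined, increasing and bounded. The limit $P\succ0$ and the optimal gain $L^0=(L_1^0;L_2^0)$ satisfy
$$P=Q_1+(L^0)^T\hat RL^0+Z_0^TPZ_0,\qquad \hat RL^0=B^TPZ_0,\qquad H:=\hat R+B^TPB\succ0, \tag{2}$$
where $Z_0=A-BL^0$. The first equation shows that $Z_0$ is stable. The optimal cost is $J=\operatorname{tr}(P\Sigma_0)$. Hence each player of $\mathcal G\oplus_w\mathcal G^\circ$ pays at least $wJ$ under every joint policy.

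Put $C=B_2^TP$, so that $CZ_0=0$ and $CB_2\succ0$. Let $\Lambda\succ0$ be the lower right $d\times d$ block of $H^{-1}$. Let $\mathcal Y$ be the space of complex $d\times m$ matrices whose rows lie in the row space of $Z_0$.

Suppose that $Z_0$ maps $\ker C$ bijectively onto itself. Then the row spaces of $C$ and $Z_0$ are complementary, and $Y\mapsto YZ_0$ is a bijection of $\mathcal Y$. In particular, there is a unique real $d\times d$ matrix $\Psi$ with
$$(CB_2)^{-1}R_2L_2^0-\Psi C\in\mathcal Y .$$

**Definition 2.** The game $\mathcal G$ is *regular* if $Z_0$ maps $\ker C$ bijectively onto itself and there is an invertible real matrix $x$ with the following two properties. First, $\Psi=-2x^T\Lambda x^2$. Second, the map
$$\mathcal F(X)=\mathrm i(\operatorname{Im}X)^T\Lambda X^2$$
on $\mathbb C^{d\times d}$ has an invertible real derivative at $(1+\mathrm i)x$.

Note that $\mathcal F((1+\mathrm i)x)=-2x^T\Lambda x^2$. The next result is proved in Appendix A.

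**Proposition 3.** *Fix $B_1,B_2,R_1,R_2$. For Lebesgue-almost every $(A,Q_1)$, the game is regular for all $Q_2$ and $\Sigma_0$.*

**Theorem 4.** *Let $\mathcal G$ be regular. For all large $w$, the game $\mathcal G\oplus_w\mathcal G^\circ$ has a Nash equilibrium at which each player pays*
$$wJ+O(w^{1/3}).$$
*In contrast, every Nash equilibrium $K^*$ of $\mathcal G$ has $f_1(K^*)>J$, and each player pays $wf_1(K^*)+f_2(K^*)$ at the corresponding unlinked equilibrium.*

**Proof.** We (i) write a class of joint policies in complex form, (ii) expand their Nash equations around $L^0$, (iii) solve the equations after rescaling, and (iv) compare costs.

**(i) Complex policies.** Put $\xi=z+\mathrm iz'$. In the mirror, player 2 acts through $B_1$ and player 1 acts through $B_2$. A complex matrix $L=(L_1;L_2)$ defines real linear policies by
$$u_1+\mathrm iu_2'=-L_1\xi,\qquad u_2+\mathrm iu_1'=-L_2\xi .$$
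Then $\xi(t+1)=Z\xi(t)$ with $Z=A-BL$. For stable $Z$, let
$$S_k=\sum_{t\ge0}(Z^t)^\dagger(Q_k+L_k^\dagger R_kL_k)Z^t,\qquad T_k=\sum_{t\ge0}(Z^t)^T(Q_k+L_k^TR_kL_k)Z^t .$$
Player 1 pays for $\operatorname{Re}\xi$ and $\operatorname{Re}L_1\xi$ with weights $wQ_1,wR_1$. It pays for $\operatorname{Im}\xi$ and $\operatorname{Im}L_2\xi$ with weights $Q_2,R_2$. Its value matrix is therefore the real bilinear form
$$\langle\xi,\tilde\xi\rangle=\tfrac12\operatorname{Re}\big[\xi^\dagger(wS_1+S_2)\tilde\xi+\xi^T(wT_1-T_2)\tilde\xi\big].$$
Its first-order condition says that, for all $\xi$ and all real vectors $v_1,v_2$,
$$w\,v_1^TR_1\operatorname{Re}L_1\xi=\langle B_1v_1,Z\xi\rangle,\qquad v_2^TR_2\operatorname{Im}L_2\xi=\langle \mathrm iB_2v_2,Z\xi\rangle .$$
Equivalently,
$$\begin{aligned}wR_1L_1&=\tfrac12B_1^T\big[w(S_1+T_1)+S_2-T_2\big]Z,\\ R_2L_2&=\tfrac12B_2^T\big[w(S_1-T_1)+S_2+T_2\big]Z .\end{aligned}\tag{3}$$
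Multiplication of $\xi$ by $\mathrm i$ exchanges the players' costs and commutes with these policies. So (3) is also player 2's condition, and every solution with stable $Z$ is a Nash equilibrium.

**(ii) Expansion.** Write $L=L^0+\Delta$. From (2),
$$\hat RL-B^TPZ=H\Delta,\qquad Q_1+L^\dagger\hat RL+Z^\dagger PZ=P+\Delta^\dagger H\Delta .$$
The second identity also holds with transposes in place of $\dagger$. Summing along the closed loop gives
$$S_1=P+\sum_{t\ge0}(\Delta Z^t)^\dagger H\Delta Z^t,\qquad T_1=P+\sum_{t\ge0}(\Delta Z^t)^TH\Delta Z^t. \tag{4}$$
Thus (3) becomes
$$(H\Delta)_1=\sum_{t\ge0}\operatorname{Re}(\Delta Z^tB_1)^TH\Delta Z^{t+1}+\tfrac1{2w}B_1^T(S_2-T_2)Z, \tag{5}$$
$$R_2L_2-\tfrac12B_2^T(S_2+T_2)Z=-\mathrm iw\sum_{t\ge0}\operatorname{Im}(\Delta Z^tB_2)^TH\Delta Z^{t+1}. \tag{6}$$
Here $(H\Delta)_k$ is the $k$th block row. We also have the identity $(H\Delta)_2=-CZ$.

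**(iii) Rescaling.** Let $\varepsilon=w^{-1/3}$ and split $H^{-1}=[U\ V]$ into block columns. We seek
$$\Delta=\varepsilon VXC+\varepsilon^2(VY+UN),\qquad X\in\mathbb C^{d\times d},\quad Y\in\mathcal Y,\quad N\in\mathbb C^{d_1\times m}.$$
Then $(H\Delta)_1=\varepsilon^2N$ and $CZ=-\varepsilon XC-\varepsilon^2Y$. Consequently
$$\Delta Z=\varepsilon^2\big[-VX(XC+\varepsilon Y)+(VY+UN)Z\big].$$
In the sums in (5) and (6), the term $t=0$ therefore carries a factor $\varepsilon^3$, and all later terms carry $\varepsilon^4$. The sums converge locally uniformly because $Z_0$ is stable. After dividing (5) by $\varepsilon^2$, both equations are smooth in $(\varepsilon,N,X,Y)$, including at $\varepsilon=0$.

At $\varepsilon=0$, equation (5) reads $N=0$. Given this, multiply (6) by $(CB_2)^{-1}$ and separate the two row spaces. Since $V^THV=\Lambda$, we obtain
$$\Psi=\mathcal F(X),\qquad Y_0=-\mathrm i(\operatorname{Im}X)^T\Lambda YZ_0,$$
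for a fixed $Y_0\in\mathcal Y$.

By regularity, $X=(1+\mathrm i)x$ is a nondegenerate solution of the first equation. The second is then an invertible linear equation for $Y$. The derivative in $(N,X,Y)$ is block triangular with invertible diagonal blocks. The implicit function theorem gives a solution for all small $\varepsilon$, and $Z=Z_0+O(\varepsilon)$ is stable.

**(iv) Costs.** Initially $\mathbb E\xi\xi^\dagger=2\Sigma_0$ and $\mathbb E\xi\xi^T=0$. So each player pays $\operatorname{tr}((wS_1+S_2)\Sigma_0)$. By (4), $S_1=P+O(\varepsilon^2)$, which proves the first claim.

Applied to a real gain, (4) gives $f_1(K^*)>J$ unless $K^*=L^0$. If $L^0$ were a Nash equilibrium, then $R_2L_2^0=B_2^TP_2Z_0\in\mathcal Y$. This would force $\Psi=0$, contrary to regularity. ∎

## 4 Sufficient Conditions for Policy-Gradient to Avoid the Unlinked Equilibrium

Now let $\mathcal G,\mathcal G'$ be arbitrary games with equilibria $K^*,K'^*$. All matrices below are evaluated at these equilibria.

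A large weight enlarges a player's gradients, and we want to rule this out as the cause of instability. We therefore let player $i$ use step size $\gamma_i$ for its inputs to the unweighted game and $\eta\gamma_i$ for its inputs to the weighted game. The choice $\eta=1$ is plain policy-gradient. With $\eta=1/w$, the iteration on unlinked policies is exactly policy-gradient on $\mathcal G$ and $\mathcal G'$ separately, and does not depend on $w$.

For $X\in\mathbb R^{d_2\times m'}$ and $Y\in\mathbb R^{d_1'\times m}$, define
$$\Phi(Y)=\sum_{t\ge0}(Y\bar A^tB_2)^TB_1'^TP_2'\bar A'^{\,t+2}\Sigma_K',\qquad \Phi'(X)=\sum_{t\ge0}(X\bar A'^{\,t}B_1')^TB_2^TP_1\bar A^{t+2}\Sigma_K .$$

**Theorem 5.** *Suppose that $\Phi\Phi'$ has an eigenvalue outside $(-\infty,0]$. For any $\gamma_1,\gamma_2>0$ there is a $w_0$ such that $K^*\oplus K'^*$ is a strict saddle of $\mathcal G\oplus_w\mathcal G'$ for all $w>w_0$ and all $\eta\in(0,1]$.*

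**Proof.** At an unlinked equilibrium, all the coefficient matrices in (1) are block diagonal. So $D\omega$ preserves the space of off-diagonal perturbations, and we restrict to this space.

Such a perturbation has four blocks. Let $X$ be the gain from $z'$ to player 2's input in $\mathcal G$. Let $Y$ be the gain from $z$ to player 1's input in $\mathcal G'$.

The value matrices of the joint game are $\operatorname{diag}(wP_1,P_1')$ and $\operatorname{diag}(P_2,wP_2')$. In the $X$-block of (1), the first two terms do not involve $w$, and the third equals $2w\Phi(Y)$. Likewise, the $Y$-block is $2w\Phi'(X)$ plus terms free of $w$. The other two blocks are affine in $w$.

It follows that $w^{-1}\Gamma D\omega=M_\eta+O(1/w)$, uniformly in $\eta$. Here $M_\eta$ is affine in $\eta$ and block triangular, with diagonal block
$$\begin{bmatrix}0&2\gamma_2\Phi\\2\gamma_1\Phi'&0\end{bmatrix}$$
on $(X,Y)$. If $\lambda\notin(-\infty,0]$ is an eigenvalue of $\Phi\Phi'$, this block has the eigenvalues $\pm2\sqrt{\gamma_1\gamma_2\lambda}$. One of them has negative real part. The spectrum is uniformly continuous near the compact family $\{M_\eta:0\le\eta\le1\}$, and the theorem follows. ∎

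**Corollary 6.** *The conclusion of Theorem 5 holds in the following cases.*

*(a) The games are scalar, $A,A',B_2,B_1'$ are nonzero, and the equilibria are arbitrary.*

*(b) $\mathcal G'=\mathcal G^\circ$, the equilibrium $K^*$ is arbitrary, $B_2\ne0$, and $(A,Q_1,Q_2)$ lies outside a null set determined by the other data.*

**Proof.** (a) If $\bar A=0$, then $E_i=0$ gives $K_i=0$ and so $A=0$. Hence $\bar A$ and $\bar A'$ are nonzero, and
$$\Phi\Phi'=\frac{(B_2B_1'\bar A\bar A')^2P_1P_2'\Sigma_K\Sigma_K'}{(1-\bar A\bar A')^2}>0 .$$

(b) Here $\Phi'=\Phi$. It suffices that $\operatorname{tr}\Phi\ne0$, because $\Phi$ then has an eigenvalue off the imaginary axis. We have
$$\operatorname{tr}\Phi=\sum_{t\ge0}\operatorname{tr}\big(B_2^TP_1\bar A^{t+2}\Sigma_K\bar A^tB_2\big).$$
This is a rational function of $(\bar A,P_1,P_2)$ that is positive when $\bar A=I/2$ and $P_1\succ0$. Its zero set is therefore null.

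At an equilibrium,
$$K_i=R_i^{-1}B_i^TP_i\bar A,\qquad A=\bar A+B_1K_1+B_2K_2,\qquad Q_i=P_i-\bar A^TP_i\bar A-K_i^TR_iK_i .$$
So $(A,Q_1,Q_2)$ is the image of $(\bar A,P_1,P_2)$ under a polynomial map between spaces of equal dimension. Such a map sends null sets to null sets. ∎

## 5 Solving a Family of Counterexamples

### 5.1 Setup

Let each player control its own scalar plant and also bear a cost from the other's state:
$$z_i(t+1)=az_i(t)+u_i(t),\qquad f_i=\mathbb E\sum_{t\ge0}\big(qz_i^2+u_i^2+wz_j^2\big),\qquad \Sigma_0=I. \tag{7}$$
This is $\mathcal G\oplus_w\mathcal G^\circ$ for a scalar game with $d_1=0$. We take $a,q,w>0$; negative $a$ reduces to this case by negating $K$. The players use a common step size $\gamma$. We view $K$ as the $2\times2$ matrix with rows $K_1,K_2$.

The unlinked policies are the diagonal matrices. On them, the flow $\dot K=-\omega(K)$ is a pair of independent scalar LQR gradient flows. It converges from every stabilizing diagonal matrix to $K^{\rm u}=(a-\alpha_0)I$, where
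$$c=1+q+a^2>2a,\qquad \alpha_0+1/\alpha_0=c/a,\qquad 0<\alpha_0<1 .$$
Define
$$W(\alpha)=\frac a{2\alpha^3}+\frac c{2\alpha^2}-\frac{3a}{2\alpha}+2a\alpha-c,\qquad w_*=W(\alpha_0)=\frac{a(1-\alpha_0^2)^2}{\alpha_0^3}.$$

### 5.2 Results

**Theorem 7.** *The unlinked equilibrium $K^{\rm u}$ of (7) is a sink for $w<w_*$ and a strict saddle for $w>w_*$. For every $w>w_*$, the following hold.*

*(a) There are unique $\alpha\in(0,\alpha_0)$ and $\beta>0$ such that*
$$W(\alpha)=w,\qquad \frac{2\alpha^2}{\alpha^2+\beta^2}=1+\frac ca\alpha-\alpha^2. \tag{8}$$
*The two policies*
$$K^\pm=aI-\begin{bmatrix}\alpha&\pm\beta\\\mp\beta&\alpha\end{bmatrix}$$
*are Nash equilibria and sinks.*

*(b) Both players pay strictly less at $K^\pm$ than at $K^{\rm u}$. As $w\to\infty$, the costs are $w+O(w^{1/3})$ and $w/(1-\alpha_0^2)+O(1)$, respectively.*

*(c) Every stabilizing unlinked policy has a neighborhood in $\mathbb R^{2\times2}$ with the following property. For all small enough $\gamma$, policy-gradient converges to $K^+$ or $K^-$ from almost every point of the neighborhood.*

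**Proof.** We (i) reduce the flow to an invariant plane, (ii) find its equilibria and their costs, (iii) linearize in all four dimensions, and (iv) follow the unstable manifold of $K^{\rm u}$.

**(i) An invariant plane.** Identify a row vector $(x_1,x_2)$ with $x_1+\mathrm ix_2$. Conjugating $K$ by a quarter turn is an orthogonal involution that exchanges the players, so it commutes with $\omega$. Its eigenspaces are $\mathcal M_\pm=\{K_2=\pm\mathrm iK_1\}$. Thus the flow preserves $\mathcal M_+$, and at points of $\mathcal M_+$ the Jacobian preserves both $\mathcal M_+$ and $\mathcal M_-$.

On $\mathcal M_+$, write
$$K_1=a-\zeta,\qquad \zeta=\alpha+\mathrm i\beta,\qquad s=|\zeta|^2,\qquad \sigma=1-s .$$
Right multiplication by $\bar A$ is multiplication by $\zeta$, and $\Sigma_K=I/\sigma$. For a row $v$, the matrix $v^Tv$ acts on rows by $x\mapsto\frac12(|v|^2x+v^2\bar x)$. Summing the series for $P_1$ gives $xP_1=\frac12(fx+g\bar x)$, where
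$$f=\frac{w+q+|a-\zeta|^2}{\sigma},\qquad g=\frac{q-w+(a-\zeta)^2}{1-\zeta^2}.$$
Each player's cost is $f$. Put $\varphi=1+f=(w+c-2a\alpha)/\sigma$. The flow is $\sigma\dot\zeta=2(a-\zeta)-(f+g)\zeta$, which simplifies to
$$\dot\zeta=\frac1\sigma\Big[\frac{2a+(w-c)\zeta}{1-\zeta^2}-\varphi\zeta\Big]=\frac{2\big[(1-\alpha\zeta)(a\zeta^2-c\zeta+a)+\mathrm iw\beta\zeta^2\big]}{\sigma^2(1-\zeta^2)}. \tag{9}$$

**(ii) Equilibria and costs.** The only real zero of (9) in the unit disc is $\alpha_0$. A nonreal $\zeta$ is a zero exactly when the real cubic $\varphi y^3+(w-c-\varphi)y+2a$ has the roots $\zeta,\bar\zeta,-2\alpha$. This means
$$\varphi=\frac a{\alpha s},\qquad w-c=\varphi(1+s-4\alpha^2).$$
In particular $\alpha>0$. Together with $w+c=2a\alpha+\varphi\sigma$, these equations are equivalent to (8).

For $0<\alpha<1$, the second equation of (8) gives $\beta^2>0$ exactly when $\alpha<\alpha_0$. Since $c>2a$, it also gives
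$$2\alpha^2/s>1+2\alpha-\alpha^2>1+\alpha, \tag{10}$$
so $s<1$. Again using $c>2a$,
$$-\alpha^4W'(\alpha)=\tfrac32a+c\alpha-\tfrac32a\alpha^2-2a\alpha^4>a(1+2\alpha^2)(1-\alpha^2)>0. \tag{11}$$
Hence $W$ decreases from $\infty$ to $w_*$ on $(0,\alpha_0)$. This proves (a), apart from stability.

Along this branch, $\varphi=w+c+a/\alpha-2a\alpha$. By (11),
$$\frac{df}{dw}=1+\frac{a\alpha^2(1+2\alpha^2)}{-\alpha^4W'(\alpha)}<\frac1{1-\alpha^2}<\frac1{1-\alpha_0^2}.$$
The last quantity is the derivative of the unlinked cost. The two costs agree at $w_*$, and $\alpha\sim(a/2w)^{1/3}$ as $w\to\infty$. This proves (b).

**(iii) Linearization.** At any zero of (9), we have $(f+g)/2=a/\zeta-1$. Hence $1+(P_1)_{11}=a\alpha/s$, and the second row of $P_1$ is $\mathrm in$, where $n=\varphi-a/\zeta$. Insert $\Delta_1=x$ and $\Delta_2=\pm\mathrm ix$ into (1) and sum the geometric series. On $\mathcal M_\pm$, the operator $\sigma D\omega$ is
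$$x\mapsto\frac{2a\alpha}{s}x\pm\Big[\Big(\frac{\bar n}\sigma-n\frac{1+\zeta^2}{1-\zeta^2}\Big)x+\frac{n\zeta^2}{\sigma}\bar x\Big]. \tag{12}$$

At $K^{\rm u}$ we have $n=w/\sigma$. The directions $x=1$ and $x=\mathrm i$ give four orthogonal eigenvectors, with eigenvalues
$$\frac{2a}{\alpha_0},\qquad\frac{2a}{\alpha_0},\qquad\frac{2a}{\alpha_0}\Big(1+\frac w{w_*}\Big),\qquad\frac{2a}{\alpha_0}\Big(1-\frac w{w_*}\Big).$$
This proves the threshold. The last eigenvector is $x=\mathrm i$ in $\mathcal M_+$. So for $w>w_*$, the unstable manifold of $K^{\rm u}$ is a curve in $\mathcal M_+$.

At $K^\pm$ we have $n=\varphi(1-\alpha\bar\zeta)$ and $a\alpha/s=\varphi\alpha^2$. Lemma 8 in Appendix A deduces from (10) that both maps (12) have positive trace and determinant. So $K^\pm$ are sinks.

**(iv) The unstable manifold.** Let $\mu=\operatorname{Re}(\zeta+1/\zeta)=\alpha(1+s)/s$, and define
$$\Omega=\{|\zeta|<1,\ \beta>0,\ \mu>c/a\}.$$
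The map $\zeta\mapsto\zeta+1/\zeta$ takes $\Omega$ conformally onto a quadrant, so $\Omega$ is simply connected. Its closure lies in $|\zeta|\le\alpha_0$. From (9),
$$\dot\mu=\frac2{\sigma^2}\Big[(1-\alpha^2)(c-a\mu)+\frac{a\alpha\beta^2\sigma}s\Big].$$
This is positive whenever $\mu\le c/a$, $\alpha>0$ and $\beta\neq0$. The real axis is invariant, so $\Omega$ is forward invariant.

The upper branch of the unstable manifold lies in $\Omega$. Otherwise $\mu\le c/a$ at arbitrarily early times. Then $\mu$ would decrease strictly in backward time from such a point, and could not tend to $c/a$.

We exclude periodic orbits in $\Omega$ by Dulac's criterion. With $b=\sigma^2|1-\zeta^2|^2/(2\beta s^2)$,
$$b\dot\zeta=(\bar\zeta^{-2}-1)\Big(\mathrm iw+\frac h\beta\Big),\qquad h=a(\zeta^{-2}-\alpha\zeta^{-1}+1-\alpha\zeta)+c(\alpha-\zeta^{-1}).$$
The divergence is $2\operatorname{Re}\partial_\zeta$, so the term containing $w$ contributes nothing. We use $\partial_\zeta(1/\beta)=\mathrm i/(2\beta^2)$ and
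$$\partial_\zeta h=a\big(-2\zeta^{-3}+\alpha\zeta^{-2}-\tfrac12\zeta^{-1}-\alpha-\tfrac12\zeta\big)+c\big(\tfrac12+\zeta^{-2}\big).$$
These give
$$\beta s^3\operatorname{div}(b\dot\zeta)=cs(3+2s-s^2-4\alpha^2)+2a\alpha(s^3+4s^2-7s-2+8\alpha^2-4\alpha^2s).$$
The first bracket is at least $(3+s)\sigma>0$, and $cs<a\alpha(1+s)$ in $\Omega$. Substituting this bound yields
$$\beta s^3\operatorname{div}(b\dot\zeta)<-a\alpha\sigma(\sigma^2+12\beta^2)<0 .$$
Hence $\Omega$ contains no periodic orbit.

By the Poincaré–Bendixson theorem (Perko, 2001, Section 3.7), the limit set of the upper branch is an equilibrium, a periodic orbit, or a union of equilibria and orbits connecting them. The only equilibria available are $K^{\rm u}$ and the sink $K^+$. Within $\mathcal M_+$, the stable manifold of $K^{\rm u}$ is the real interval. So the branch does not converge to $K^{\rm u}$, and $K^{\rm u}$ has no homoclinic orbit. The limit set must therefore contain $K^+$, and the branch converges to it.

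By complex conjugation, the lower branch converges to $K^-$. Lemma 10 in Appendix B now gives (c). ∎

**An example.** Take $a=0.9$, $q=1$ and $w=100$. After dividing by $100$, the costs are
$$Q_1=\operatorname{diag}(0.01,1),\qquad Q_2=\operatorname{diag}(1,0.01),\qquad R_1=R_2=0.01,$$
which belong to the family used by Mazumdar et al. Here $w_*\approx14.3$, $\alpha_0\approx0.362$ and $(\alpha,\beta)\approx(0.187,0.101)$.

Since $K=0$ is stabilizing, Theorem 7 applies to small random initial gains. In the units of (7), each player unavoidably pays $101$ at time zero. The remaining cost is about $15.6$ at the avoided equilibrium and about $5.3$ at the learned one.

**Other metrics.** The Jacobian at $K^{\rm u}$ is symmetric. By Sylvester's law of inertia, $K^{\rm u}$ remains a saddle under every positive definite preconditioner when $w>w_*$ (compare Thömmes et al., 2026, Theorem 3). Unequal step sizes and natural policy-gradient therefore do not restore its stability.

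## 6 Discussion

Convergence of policy-gradient is not preserved when two games are placed side by side, even when each is a scalar LQR problem. Decoupled dynamics alone therefore cannot give a guarantee for the unlinked equilibrium.

The learned policies are a form of reciprocity. At $K^\pm$, each player disturbs its own plant in proportion to the error left in the other plant. That disturbance is expensive for the opponent, who responds by regulating more tightly. The last sum in (1) carries this incentive, and it outweighs a player's own curvature when the priorities differ enough. Avoiding a Nash equilibrium can thus benefit both players.

Theorem 4 and Corollary 6(b) hold in all dimensions, but we have proved convergence to the efficient equilibrium only for the family (7). We do not claim that the equilibrium of Theorem 4 attracts policy-gradient in general. It remains open to characterize the games in which it does.

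## Appendix A: Proofs of Auxiliary Results

**Proof of Proposition 3.** Fix $\Lambda\succ0$. We first show that almost every $\Psi$ satisfies the conditions of Definition 2.

Given an invertible $M$, consider the following map on positive definite matrices:
$$p\mapsto\Lambda^{1/2}\big(\Lambda^{-1/2}Mp^{-1}M^T\Lambda^{-1/2}\big)^{1/2}\Lambda^{1/2}.$$
The Thompson metric $\inf\{r\ge0:e^{-r}p\preceq\tilde p\preceq e^rp\}$ is complete (Thompson, 1963). Inversion and congruence are isometries for it. The square root is $\frac12$-Lipschitz, by operator monotonicity. So the map has a fixed point, which satisfies $p\Lambda^{-1}p=Mp^{-1}M^T$.

For $x=p^{-1}M$, we get $x^T\Lambda x=p$ and hence $x^T\Lambda x^2=M$. Thus every invertible $\Psi$ equals $-2x^T\Lambda x^2$ for some invertible $x$.

The determinant of $D\mathcal F((1+\mathrm i)x)$ is a polynomial in $x$. At $x=I$, the derivative in the direction $(1+\mathrm i)(u+\mathrm iv)$, with $u,v$ real, is
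$$-2\big[(u+v)^T\Lambda+2\Lambda u+2\mathrm i\Lambda v\big].$$
If this vanishes, then $v=0$ and $(\Lambda u)^T=-2\Lambda u$, so $u=0$. The polynomial is therefore nonzero. Its zero set is null, and so is the image of that set under $x\mapsto-2x^T\Lambda x^2$. This proves the claim about $\Psi$.

Next, $(A,B)$ is controllable for almost every $A$. By (2), each such pair $(A,Q_1)$ is the image of a point of the manifold
$$\{(P,Z_0,L_2^0):P\succ0,\ B_2^TPZ_0=0\}$$
under the smooth map given by
$$L_1^0=R_1^{-1}B_1^TPZ_0,\qquad A=Z_0+BL^0,\qquad Q_1=P-Z_0^TPZ_0-(L_1^0)^TR_1L_1^0 .$$
The source and target both have dimension $m^2+m(m+1)/2$.

For fixed $P$, almost every admissible $Z_0$ is bijective on $\ker C$. For fixed such $(P,Z_0)$, the matrix $\Lambda$ is fixed and $\Psi$ is a surjective linear function of $L_2^0$. By Fubini's theorem, the points that are not regular form a null subset of the manifold. Its image is null. ∎

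**Lemma 8.** *Let $\zeta=\alpha+\mathrm i\beta$ satisfy (10), with $0<\alpha<1$ and $\beta\ne0$. Put*
$$n_0=1-\alpha\bar\zeta,\qquad \kappa=\frac{\bar n_0}\sigma-n_0\frac{1+\zeta^2}{1-\zeta^2},\qquad \nu=\frac{n_0\zeta^2}\sigma .$$
*Then both real-linear maps $x\mapsto(2\alpha^2\pm\kappa)x\pm\nu\bar x$ have positive trace and determinant.*

**Proof.** We must show that $2\alpha^2\pm\operatorname{Re}\kappa>0$ and $|2\alpha^2\pm\kappa|>|\nu|$.

By (10), $(1+\alpha)\beta^2<\alpha^2(1-\alpha)^2$. Since $\alpha(1-\alpha)\le\frac14$, it follows that $\sigma\ge(1-\alpha)(1+\frac34\alpha)$. Also $(1+\alpha)(1+\frac34\alpha)^2\ge6\alpha^2$. Therefore
$$\beta^2<\sigma^2/6,\qquad \chi:=|1-\zeta^2|^2=\sigma^2+4\beta^2<\tfrac53\sigma^2 .$$
We have $n_0=\sigma+\beta^2+\mathrm i\alpha\beta$ and $(1+\zeta^2)(1-\bar\zeta^2)=\sigma(1+s)+4\mathrm i\alpha\beta$. Hence
$$\operatorname{Re}\kappa=\frac{(\sigma+\beta^2)(4\beta^2-s\sigma^2)+4\alpha^2\beta^2\sigma}{\sigma\chi},\qquad |\operatorname{Im}\kappa|\ge\frac{\alpha|\beta|}\sigma\Big(1+\frac{5\sigma^2}\chi\Big)>\frac{4\alpha|\beta|}\sigma. \tag{13}$$

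*The plus sign.* Since $4\beta^2-s\sigma^2=4(1+s)\beta^2-s\chi$,
$$\operatorname{Re}\kappa\ge-s\Big(1+\frac{\beta^2}\sigma\Big)+\frac{4(1+s)\beta^2}\chi .$$
Moreover $|\nu|\le s\big(1+\beta^2/\sigma+\beta^2/(2\sigma^2)\big)$. It follows that
$$2\alpha^2+\operatorname{Re}\kappa-|\nu|\ge\frac{\beta^2}{\sigma^2}\Big(\frac{12}5(1+s)-2\sigma-\frac s2\Big)>0 .$$
This settles the plus sign. It also settles the minus sign when $\operatorname{Re}\kappa\le0$.

*The minus sign when $\operatorname{Re}\kappa>0$.* We have $4-\sigma^2\le3(1+\alpha)$ and $(1+\alpha)\beta^2\le\alpha^2\sigma^2$. Therefore
$$4\beta^2-s\sigma^2=\beta^2(4-\sigma^2)-\alpha^2\sigma^2\le2\alpha^2\sigma^2 .$$
With (13), this gives $\operatorname{Re}\kappa<2\alpha^2$, so the trace is positive.

Positivity of $\operatorname{Re}\kappa$ in (13) implies $4\beta^2(1+\alpha^2)>s\sigma^2$. By (10), $2\alpha^2>s(1+\alpha^2)$. So $\alpha^2\beta^2/\sigma^2>s^2/8$, and
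$$|\operatorname{Im}\kappa|^2>2s^2>s^2\Big(\frac{49}{36}+\frac16\Big)\ge s^2\Big[\Big(1+\frac{\beta^2}\sigma\Big)^2+\frac{\alpha^2\beta^2}{\sigma^2}\Big]=|\nu|^2 .$$
The determinant is therefore positive. ∎

## Appendix B: Additional Results on Gradient Dynamics

The first lemma is the stable manifold argument of Mazumdar et al. (2019), made global by the rationality of $\omega$.

**Lemma 9.** *Let $K^*$ be an equilibrium at which $I-\Gamma D\omega$ is invertible, as it is for small steps. Then preimages of null sets under the policy-gradient map are null. If $K^*$ is a strict saddle, the initializations that converge to it form a null set.*

**Proof.** The Jacobian determinant of the map is rational and not identically zero. So the map is a local diffeomorphism outside a null set, which gives the first claim.

At a strict saddle, $I-\Gamma D\omega$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), orbits that stay near $K^*$ lie in a submanifold of positive codimension. The union of its iterated preimages is null. ∎

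**Lemma 10.** *Suppose that $D\omega$ is symmetric and invertible at an equilibrium $K^*$, with exactly one negative eigenvalue. Suppose that, under $\dot K=-\omega(K)$, both branches of its unstable manifold converge to sinks, and the orbit of $K^0$ converges to $K^*$. Then $K^0$ has a neighborhood such that, for every small enough common step size, policy-gradient converges to one of those sinks from almost every point of the neighborhood.*

**Proof.** Use orthogonal coordinates $(y,v)$ at $K^*$, with $y$ along the unstable direction. Let $\theta$ be the least modulus of an eigenvalue. Choose a closed ball $\mathcal B$ around $K^*$ on which $\|D\omega-D\omega(K^*)\|\le\theta/10$. Take it small enough that backward flow orbits staying in $\mathcal B$ lie on the unstable manifold.

Suppose that two points of $\mathcal B$ differ by $(\delta y,\delta v)$ with $|\delta v|\le|\delta y|$. For small $\gamma$, one step preserves this inequality and multiplies $|\delta y|$ by at least $1+\gamma\theta/2$. So the closed set of points whose iterates stay in $\mathcal B$ meets each line in the $y$-direction at most once, and is null. By Lemma 9, almost no orbit is eventually trapped in $\mathcal B$.

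If the lemma failed, there would be initial points $K^{(k)}\to K^0$ and steps $\gamma_k\to0$ whose orbits are not trapped in $\mathcal B$ and converge to neither sink. Euler's method converges uniformly on bounded time intervals, so these orbits visit points $p_k\to K^*$.

Let $r_k$ be the last iterate before the first exit from $\mathcal B$ after $p_k$. The distance to $K^*$ grows by a factor of at most $1+O(\gamma_k)$ per step. So the number of steps from $p_k$ to $r_k$, multiplied by $\gamma_k$, tends to infinity. Any limit point $r\in\partial\mathcal B$ of $(r_k)$ therefore has its whole backward flow orbit in $\mathcal B$. Hence $r$ lies on the unstable manifold, and its forward orbit converges to one of the sinks.

A quadratic Lyapunov function gives a neighborhood of that sink which the iteration attracts for all small $\gamma$. Along a subsequence, the orbits through $r_k$ enter this neighborhood. This is a contradiction. ∎

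## References

B. D. Bernheim and M. D. Whinston. Multimarket contact and collusive behavior. *RAND Journal of Economics*, 21, 1990.

E. J. Dockner and N. V. Long. International pollution control: cooperative versus noncooperative strategies. *Journal of Environmental Economics and Management*, 25, 1993.

K. Donahue, O. P. Hauser, M. A. Nowak, and C. Hilbe. Evolving cooperation in multichannel games. *Nature Communications*, 11, 2020.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

B. Hambly, R. Xu, and H. Yang. Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games. *Journal of Machine Learning Research*, 24, 2023.

S. Hosseinirad, G. Salizzoni, A. Alian Porzani, and M. Kamgarpour. On linear quadratic potential games. arXiv:2305.13476, 2023.

G. Maggi. Issue linkage. In *Handbook of Commercial Policy*, 2016.

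E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. arXiv:1907.03712, 2019.

L. Perko. *Differential Equations and Dynamical Systems*. Springer, third edition, 2001.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

F. Thömmes, L. Günther, K. Handwerker, B. Varga, and S. Hohmann. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251, 2026.

A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14, 1963.

S. Tsutsui and K. Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. *Journal of Economic Theory*, 52, 1990.

J. P. Wolfe and J. B. Plotkin. Multi-agent learning of reactive strategies in iterated games. arXiv:2610.15054, 2026.

K. Zhang, Z. Yang, and T. Başar. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. arXiv:1906.00729, 2019.
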